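\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\fw}{\mathrm{fw}}
\newcommand{\bw}{\mathrm{bw}}
\newcommand{\Risk}{\mathscr R}
\newcommand{\nn}{\mathsf n}
\newcommand{\sE}{\mathsf E}
\newcommand{\sS}{\mathsf S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\wh}{\widehat}

\title{How Long Can Low-Precision SGD Run?\\
Scaling Laws for Stochastic Rounding with Unrestricted Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

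\begin{document}
\maketitle

\begin{abstract}
When both passes of SGD use stochastic rounding (SR), each rounding error
raises the variance of later ones. Wang and Mahoney proved a scaling law for
SR in power-law random-feature regression under the assumption that this
feedback is small. We prove upper and lower bounds with no assumption on the
feedback. They hold for every precision schedule, training duration, target
exponent $b>1$, noise level and convex average of the iterates, under an
explicit step-size bound. Feedback enters through one exponential factor. The
two bounds have the same form, with different constants inside the
exponentials. For constant precisions, small steps and wide models we identify
the exact growth rate. The law determines, up to an additive constant, how many
bits keep the risk bounded for all time. It also gives compute-optimal risk
orders over all schedules. With bounded precision in both passes and a target
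exponent $b$ below the spectral exponent $a$, the optimal risk at budget $F$ has
order $(F\log F)^{-(b-1)/(2a)}$, which no small-feedback run attains.
\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic rounding (SR) replaces a number by one of the two adjacent
representable values, chosen at random so that the error has mean zero. It is a
standard tool for training with few bits \citep{gupta2015,croci2022}. In least
squares, rounding the forward and backward features independently keeps the
stochastic gradient unbiased \citep{zipml2017}. The cost of low precision is
then entirely a matter of variance. Scaling laws, both fitted
\citep{kumar2024} and proved \citep{zhang2026,wm2026}, describe how the cost of
rounding varies with model size and training time.

The most detailed law for SR is Theorem~1 of \citet{wm2026}. It concerns a
linear model with $M$ random features, spectral exponent $a$ and target exponent
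$b$. It determines the SR-induced risk up to constants for time-varying learning
rates and precisions, provided that three feedback gains are below a small
constant. It also requires a cumulative learning rate of at most $M^a$,
exponents $1<b<a$, fixed positive label noise, a sufficiently small ratio of
learning rate to batch size, and either the last iterate or the uniform average
as output.

The feedback assumption excludes a real effect. Backward rounding adds noise to
the parameters in directions where the data have little variance, so SGD removes
it slowly. Forward rounding turns this parameter noise into prediction noise,
which enlarges the next backward error. This leads to our question:
\begin{center}
\emph{What is the risk of SGD when rounding errors are free to amplify each other?}
\end{center}
We answer it in the same model. We start from the one-step moment identity of
\citet{wm2026} and sum the feedback to all orders.

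\paragraph{Summary of main contributions.}
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=3pt]
\item \textbf{A scaling law without a feedback assumption}
(Section~\ref{sec:general}). Theorem~\ref{thm:main} replaces all the
restrictions listed above by the step-size bound \eqref{eq:step}. It identifies
the gain $\Gamma$ that governs amplification, and it reduces to the earlier law
when feedback is small.
\item \textbf{The onset and rate of divergence}
(Sections~\ref{sec:constant} and~\ref{sec:implications}). At a constant learning
rate, the risk stays bounded for all time exactly when the two mantissas have at
least $(a-1)\log_4M+O(1)$ bits in total. Theorem~\ref{thm:rate} expresses the
growth rate as a Perron eigenvalue. Rounding the two passes at alternate steps
does not prevent divergence.
\item \textbf{Compute-optimal laws over all schedules}
(Section~\ref{sec:compute}). Theorem~\ref{thm:compute} optimizes over learning
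rates, batch sizes, precisions and averaging weights. The optimum can require
unbounded feedback. The theorem also shows that the logarithmic loss in the
growing-precision construction of \citet{wm2026} is necessary, a point they
left open.
\end{itemize}
Appendix~\ref{app:related} discusses related work and the ideas we borrow.
Appendices~\ref{app:geometry}--\ref{app:laws} contain the proofs.

\section{Model setup}\label{sec:setup}

\paragraph{Data and random features.}
Inputs are $x\sim N(0,\Sigma)$ and labels are $y=x^\top\theta_*+\epsilon$, with
$\epsilon\sim N(0,\sigma^2)$, $\sigma\ge0$, and $\theta_*\sim N(0,C_\theta)$.
The $d\times d$ matrices $\Sigma=\diag(\lambda_j)$ and
$C_\theta=\diag(\vartheta_j)$ satisfy
\begin{equation}\label{eq:model}
d=\lceil c_dM\rceil,\qquad \lambda_j\asymp j^{-a},\qquad
\lambda_j\vartheta_j\asymp j^{-b},\qquad a,b,c_d>1.
\end{equation}
The sketch $S\in\mathbb R^{M\times d}$ has i.i.d.\ $N(0,1/M)$ entries, and all
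these variables are independent. The features $z=Sx$ have covariance
$G=S\Sigma S^\top$, with eigenvalues $g_1\ge\dots\ge g_M$ and orthonormal
eigenvectors $\phi_j$.

\paragraph{Stochastic rounding.}
The grid with $p\ge0$ mantissa bits consists of $0$ and the numbers
$\pm2^e(1+k2^{-p})$ with integers $e$ and $0\le k<2^p$. The operator $Q_p$ rounds
each coordinate independently and without bias to an adjacent grid point. Put
$\nu_p(x)=\operatorname{Var}Q_p(x)$ for real $x$. The value $p=\infty$ means no
rounding.

\paragraph{The training algorithm.}
Let $v_0=0$. Update $t\in\{0,\dots,T-1\}$ draws $B_t\ge1$ fresh samples and sets
\begin{equation}\label{eq:sgd}
v_{t+1}=v_t-\frac{\eta_t}{B_t}\sum_{i=1}^{B_t}
Q_{p_{\bw,t}}(z_{ti})\bigl(Q_{p_{\fw,t}}(z_{ti})^\top v_t-y_{ti}\bigr),
\end{equation}
with all roundings independent. The schedules may depend on $S$ but on no other
randomness. Write $q_{\fw,t}=4^{-p_{\fw,t}}$, $q_{\bw,t}=4^{-p_{\bw,t}}$ and
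\[
f_t=\frac{q_{\fw,t}}M,\quad \beta_t=\frac{q_{\bw,t}}M,\quad
\rho_t=\frac{\eta_t}{B_t},\quad h_t=\frac{\eta_t^2}{B_t},\quad
\tau_t=\sum_{u<t}\eta_u,\quad \ell_{t,u}=\tau_t-\tau_{u+1}.
\]
Our only condition on the schedules is that, for a fixed $c_0\in(0,1)$,
\begin{equation}\label{eq:step}
0\le\eta_tg_1\le c_0,\qquad \rho_t\tr G\le\tfrac14 .
\end{equation}

\paragraph{Outputs and risks.}
The output is $v^w=\sum_{t=1}^Tw_tv_t$, where $w$ is any probability vector fixed
with the schedules. The \emph{tail average} has uniform weights on $T/2<t\le T$.
Define
\[
\Risk=\tfrac12\E\bigl[\|S^\top v^w-\theta_*\|_\Sigma^2\mid S\bigr],\qquad
\Delta=\Risk-\Risk_0,
\]
where $\Risk_0$ is the risk of the same run without rounding. Unless stated
otherwise, $c,C>0$ and the constants in $\lesssim$ and $\asymp$ depend only on
$c_0$ and the constants in \eqref{eq:model}.

\section{Scaling laws with unrestricted feedback}\label{sec:laws}

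We first state the law for general schedules. We then evaluate it for constant
schedules and optimize it under a compute budget.

\subsection{Main result for general schedules}\label{sec:general}

After optimization time $x$, gradient descent has learned about $\nn(x)$
directions. Learning $n$ directions produces a squared parameter norm of order
$H(n)$ and leaves an error of order $e_M(n)$, where
\[
\nn(x)=\min\{(1+x)^{1/a},M\},\qquad H(n)=\sum_{1\le k\le n}k^{a-b},\qquad
e_M(n)=n^{1-b}+\frac{n^{1-a}H(n)}M .
\]
The second term of $e_M$ matters only when $b\ge a+1$. For a parameter
$\omega>0$, the propagation of noise is described by the kernels
\[
k_0(x)=Me^{-x/(\omega M^a)},\qquad
k_i(x)=(1+x)^{1/a-i}e^{-x/(\omega M^a)}\quad(i=1,2).
\]
They define operators $L_i$ on sequences and output responses $K_i$:
\begin{equation}\label{eq:LK}
(L_i\xi)_t=\sum_{u<t}h_uk_i(2\ell_{t,u})\xi_u,\qquad
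K_i(u)=\sum_{t,t'>u}w_tw_{t'}k_i(\ell_{t,u}+\ell_{t',u}).
\end{equation}
Put $D=I+L_2$ and $\langle\xi,K\rangle=\sum_{u<T}h_u\xi_uK(u)$. The sequences $f$
and $\beta$ act by pointwise multiplication, and products act from right to
left. The residual and parameter scales before rounding are
\[
\wh R_t=\sigma^2+e_M(\nn(\tau_t)),\qquad
\wh H_t=\min\{1,\tau_t^2\}H(\nn(\tau_t)),\qquad
\wh U=\wh H+L_1\wh R .
\]
The new ingredient is the \emph{gain} between updates $u$ and $t$,
\begin{equation}\label{eq:gain}
\Gamma(u,t)=\frac1M\sum_{u<v<t}h_vq_{\bw,v}
\Bigl[q_{\fw,v}+\sum_{u<s<v}h_sq_{\fw,s}(1+2\ell_{v,s})^{1/a-2}\Bigr].
\end{equation}
It counts forward errors that meet a backward error at the same or a later
update. The amplified parameter noise is
\begin{equation}\label{eq:Z}
\wh Z_t=\sum_{u<t}h_uq_{\bw,u}\,[D(\wh R+f\wh U)]_u\,
\exp\Bigl\{\omega\Gamma(u,t)-\frac{2\ell_{t,u}}{\omega M^a}\Bigr\}.
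\end{equation}
Finally, with $\wh X=f(\wh U+\wh Z)$, let
\begin{align}
\wh\Risk_\omega&=\sum_{t,t'}w_tw_{t'}e_M(\nn(\tau_t+\tau_{t'}))
 +\langle\wh R,K_2\rangle,\label{eq:Rhat}\\
\wh N_\omega&=\langle\wh X,K_2\rangle
 +\langle\beta D(\wh R+\wh X),K_1\rangle .\label{eq:Nhat}
\end{align}
These are explicit finite sums. They do not involve $S$, and they are
nondecreasing in $\omega$.

\begin{theorem}[Scaling law with unrestricted feedback]\label{thm:main}
Assume \eqref{eq:model}. There are constants $c,C,M_0>0$ and sketch events
$\Omega_M$, with $\Pr(\Omega_M^c)=O(M^{-r})$ for every $r>0$, such that the
following holds for $M\ge M_0$ and $S\in\Omega_M$. For all $\sigma\ge0$ and
$T\ge1$, all learning rates and batch sizes satisfying \eqref{eq:step}, all
precision schedules and all output weights,
\begin{equation}\label{eq:main}
c\,\wh\Risk_c\le\Risk_0\le C\,\wh\Risk_C,\qquad
c\,\wh N_c\le\Delta\le C\,\wh N_C .
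\end{equation}
In particular, if $\tau_T=O(M^a)$ and $\Gamma(0,T)=O(1)$, then
$\Risk_0\asymp\wh\Risk_1$ and $\Delta\asymp\wh N_1$.
\end{theorem}

Every schedule admitted by \citet{wm2026} satisfies \eqref{eq:step}.
Appendix~\ref{app:recover} derives their formula when the feedback threshold is
small enough. Our proof, in Appendix~\ref{app:general}, has two steps. First,
all feedback paths but one have total mass at most $7/8$, whatever the
precisions, and they change only constants. Second, the remaining path leads to
a sum over families of disjoint time intervals, which we bound on both sides by
exponentials of $\Gamma$. From now on, $M\ge M_0$ and $S\in\Omega_M$.

\subsection{Special case: constant precisions}\label{sec:constant}

Let the precisions, $\eta$ and $B$ be constant. Put $\tau=\eta T$, $n=\nn(\tau)$ and
\begin{gather*}
\gamma=\frac{\rho q_\fw q_\bw}M,\qquad
X_*=\frac{q_\fw(H(n)+\rho n)}M+\gamma n^a,\\
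N_*^{\rm last}=\rho\Bigl(X_*+\frac{q_\bw n}M\Bigr),\qquad
N_*^{\rm tail}=\frac{\rho n}{\tau}\Bigl(X_*+(1+X_*)\frac{q_\bw n^a}M\Bigr).
\end{gather*}

\begin{corollary}[Constant schedules at all times]\label{cor:constant}
Fix $\sigma>0$, on which constants may now depend, and let $\tau$ exceed a fixed
constant. Then $\Risk_0^{\rm last}\asymp e_M(n)+\rho$ and
$\Risk_0^{\rm tail}\asymp e_M(n)+\rho n/\tau$. For either output:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=3pt]
\item $cN_*\le\Delta\le CN_*e^{C\gamma\tau}$;
\item if $\gamma M^a\le c$, then $\Delta\asymp N_*$, uniformly in $T$;
\item if $\gamma M^a\ge C$, then $\Delta\ge cN_*e^{c\gamma\tau}$.
\end{enumerate}
\end{corollary}

The constants in the two exponents differ. The next theorem closes this gap when
$\rho_t$ and $\tau_T/M^a$ are small. Learning rates and batch sizes may vary, and
$\sigma\ge0$ is arbitrary.

\begin{theorem}[Exact growth rate]\label{thm:rate}
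Let $p_\fw,p_\bw$ be constant and finite. Let $\varrho$ be the Perron eigenvalue of
the positive matrix
\begin{equation}\label{eq:perron}
\mathsf N_{ik}=\E[\nu_{p_\bw}(z_i)\nu_{p_\fw}(z_k)],\qquad z\sim N(0,G).
\end{equation}
Then $\varrho\asymp q_\fw q_\bw/M$. If
$\varepsilon=\max_t\rho_t+\nn(\tau_T)/M\le c$, then
$c\wh N^-\le\Delta\le C\wh N^+$, where $\wh N^\pm$ is $\wh N_1$ with $\Gamma(u,t)$
replaced by $(1\pm C\varepsilon)\varrho\sum_{u<v<t}h_v$.
\end{theorem}

These bounds agree up to a constant factor while $\Gamma(0,T)=O(1/\varepsilon)$.
This range allows amplification by a factor $e^{c/\varepsilon}$.

\subsection{Compute-optimal scaling over all schedules}\label{sec:compute}

We keep the cost model of \citet{wm2026}. For fixed $p_0,p_{\rm ref}>0$, a run fits
the budget $F$ if
\[
M\sum_{t<T}B_t[\mathsf c(p_{\fw,t})+\mathsf c(p_{\bw,t})]\le F,\qquad
\mathsf c(p)=\frac{p+p_0}{p_{\rm ref}+p_0},\quad \mathsf c(\infty)=1 .
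\]
Call a precision schedule \emph{bounded} if it never exceeds a fixed $p_{\max}$,
and \emph{finite} if it never equals $\infty$. Finite precisions may grow with
$F$. Define
\[
\chi_0=\begin{cases}\frac{b-1}{a+1},&b\le a,\\[2pt]
\frac{b-1}{b+1},&a\le b<a+1,\\[2pt]
\max\{\frac{b-1}{2b-a},\frac a{a+2}\},&b>a+1,\end{cases}\qquad
\chi_1=\begin{cases}\frac{b-1}{a+b},&b\le2a,\\[2pt]
\max\{\frac{b-1}{2b-a},\frac{2a-1}{3a}\},&b\ge2a.\end{cases}
\]
Then $\chi_1\le\chi_0$, with equality exactly when $a\le2$ and $b\ge2a$.

\begin{theorem}[Compute-optimal risk]\label{thm:compute}
Fix $\sigma>0$, $b\ne a+1$ and a sketch in $\Omega_M$ for each $M\ge M_0$. Take the
infimum of $\Risk$ over all runs that satisfy \eqref{eq:step}, fit the budget $F$
and use precision schedules from a given row of Table~\ref{tab:compute}. As
$F\to\infty$, this infimum has the order shown in that row. The tail average with
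constant schedules attains the order. Constants may also depend on
$\sigma,p_0,p_{\rm ref},p_{\max}$.
\end{theorem}

\begin{table}[ht]\centering\small
\caption{Optimal risk over widths, durations, schedules and output weights.}
\label{tab:compute}
\begin{tabular}{@{}lll@{}}\toprule
Forward & Backward & Optimal risk\\\midrule
Exact or bounded & Exact & $F^{-\chi_0}$\\
Exact & Bounded & $F^{-\chi_1}$\\
Bounded & Bounded & $(F\log F)^{-(b-1)/(2a)}$ if $b<a$;\quad $F^{-\chi_1}$ if $b\ge a$\\
Finite & Finite & $(F/\log F)^{-\chi_0}$ if $\chi_1<\chi_0$;\quad $F^{-\chi_0}$ if $\chi_1=\chi_0$\\
\bottomrule\end{tabular}
\end{table}

For $b<a$, \citet{wm2026} obtained the first row. They obtained the second row
for constant schedules within their assumptions. In the third row their optimum
within those assumptions is $F^{-(b-1)/(2a)}$. In the fourth they proved the
upper bound only.

\section{Implications for low-precision training}\label{sec:implications}

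We return to the three design questions of \citet{wm2026}, and then to the choice
of training duration. Throughout this section $\sigma>0$ is fixed.

\subsection{Where: the answer depends on the target}

Round one pass only, so that $\Gamma=0$. By Corollary~\ref{cor:constant}, the ratio
of forward-only to backward-only error for the last iterate, at equal precision,
has order $H(n)/n+\rho$. For $b<a$ it grows like $n^{a-b}$, which is the known
preference for forward bits. For $b>a$ it falls to order $\rho$ as $n$ grows.
Smooth targets with small $\rho$ therefore need the bits in the backward pass.

\subsection{When: alternating the rounded pass does not stop feedback}

Keep $\eta$ and $B$ constant. Round only the forward pass at even steps and only
the backward pass at odd steps, each with scale $q$. The same-step product
$q_{\fw,t}q_{\bw,t}$ is always zero. However, the inner sum in \eqref{eq:gain}
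gives $\Gamma(u,t)\asymp\rho^2q^2\ell_{t,u}/M$ once $\ell_{t,u}\ge C$. By
Theorem~\ref{thm:main}, the last-iterate risk grows exponentially in $T$ if
$\rho^2q^2M^{a-1}\ge C$. Alternation reduces the gain only by a factor of order
$\rho$.

\subsection{How many bits: the threshold for bounded risk}

Since $N_*$ is bounded in $T$, parts (ii) and (iii) of
Corollary~\ref{cor:constant} show that the condition
\[
p_\fw+p_\bw\ \ge\ (a-1)\log_4M+\log_4\rho+\kappa
\]
is sufficient for $\sup_T\Risk<\infty$ when $\kappa=C$, and necessary when
$\kappa=-C$. Only the total number of bits matters. Below the threshold,
exponential growth occurs on the time scale $\tau\asymp M/(\rho q_\fw q_\bw)$.

\subsection{Training duration at fixed compute}

Let $b<a$ and let both precisions be bounded. By Cauchy--Schwarz,
$M^{-1}\sum_th_tq_{\fw,t}q_{\bw,t}\gtrsim\tau_T^2/F$. A run with bounded gain thus
has $\tau_T\lesssim\sqrt F$, and its bias is at least of order $F^{-(b-1)/(2a)}$.
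Our optimal run continues until the gain is a small multiple of $\log F$. Its
noise is amplified by a power of $F$ but still lies below the bias. At the other
extreme, when $a\le2$ and $b\ge2a$, a fixed number of bits in both passes attains
the exact-arithmetic order.

\section{Conclusion}

Feedback between rounding errors is governed by the single gain $\Gamma$, which
competes with forgetting at rate $M^{-a}$. This gives a scaling law for arbitrary
precision schedules and durations, a bit threshold for divergence, and
compute-optimal orders over all schedules.

The results have three limits. Outside the setting of Theorem~\ref{thm:rate}, we
determine exponential rates only up to constants. Divergence refers to the
expected risk and need not describe a typical trajectory. Shared rounding,
rounded parameters and data reuse are not covered.

\appendix
\numberwithin{theorem}{section}

\section{Related work}\label{app:related}

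\paragraph{Quantization in linear regression.}
The closest work is \citet{wm2026}. We take from it the model, the cost function,
the one-step identity in Proposition~\ref{prop:moments} and the sketch bounds
\eqref{eq:basic}. Our kernel compositions and our use of rotation invariance
extend arguments given there. We do not use their main theorem.
\citet{zhang2026} bound the risk of averaged constant-rate SGD under additive and
multiplicative quantization models, with one rounded feature shared by both
passes. That fourth moments of the features govern the mean-square stability of
SGD is well known; see \citet{defossez2014}.

\paragraph{Scaling laws in exact arithmetic.}
\citet{lin2024} proved scaling laws for sketched regression. \citet{paquette2024}
derived a phase diagram from a Volterra equation and deterministic equivalents.
Their forcing function already contains the $1/M$ correction in $e_M$, which
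\citet{wen2026} also obtain by a resolvent expansion. For the last iterate,
\eqref{eq:Rhat} has the form of the functional scaling law of \citet{li2025}, who
use a diffusion model of SGD and find the first two cases of $\chi_0$ up to
logarithms. Optimal schedules are studied by \citet{bordelon2026} and
\citet{li2026}, and compute allocation with label noise by \citet{wlc2026}. We
claim no priority for the exact-arithmetic orders. We prove them because we need
them on one event, for all discrete schedules at once.

\paragraph{Volterra resolvents.}
Lemma~\ref{lem:kesten} is a time-inhomogeneous form of Kesten's bound for
heavy-tailed convolutions, proved by the classical device of isolating the
longest jump. Kesten-type bounds were applied to SGD by \citet{paquette2024} and
\citet{ferbach2025}.

\section{Rounding moments and sketch geometry}\label{app:geometry}

This appendix records the second-moment identities and constructs $\Omega_M$.
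Expectations over training condition on $S$.

\subsection{Notation and second-moment identities}

Let $v_*=G^{-1}S\Sigma\theta_*$, $V=\E v_*v_*^\top$ and
$A_0=\E\|S^\top v_*-\theta_*\|_\Sigma^2$. Define
\begin{gather*}
C_t=\E(v_t-v_*)(v_t-v_*)^\top,\qquad W_t=\E v_tv_t^\top,\qquad
J=\tfrac38M\diag(G_{11},\dots,G_{MM}),\\
R_t=\sigma^2+A_0+\tr(GC_t),\quad U_t=\tr(JW_t),\quad X=fU,\quad P=R+X,\quad Y=\beta P.
\end{gather*}
A superscript $0$ refers to the run without rounding. Let $\mathsf N_t$ be the
matrix \eqref{eq:perron} at the precisions of update $t$.

\begin{proposition}[{\citealp[Appendix~B.2]{wm2026}}]\label{prop:moments}
The vectors $\zeta_{t+1}=v_{t+1}-v_*-(I-\eta_tG)(v_t-v_*)$ have mean zero given
$\theta_*$ and the past. They satisfy $\E\zeta_{t+1}\zeta_{t+1}^\top=h_t\Xi_t$, where
\[
\Xi_t=R_tG+GC_tG+\mathcal F_t+\mathcal B_t+\mathcal I_t .
\]
Here $\mathcal I_t$ is diagonal with entries $\sum_k(\mathsf N_t)_{ik}(W_t)_{kk}$. For an
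absolute constant $c>0$,
\begin{gather*}
cX_tG\preceq\mathcal F_t\preceq2X_tG,\qquad
c\beta_tR_tJ\preceq\mathcal B_t\preceq2\beta_tR_tJ,\\
cf_t\beta_tJ_{ii}J_{kk}\le(\mathsf N_t)_{ik}\le2f_t\beta_tJ_{ii}J_{kk}.
\end{gather*}
\end{proposition}

The upper coefficients $3/4$, $3/4$ and $3/16$ of that paper become $2$, $2$ and
$4/3$ with our normalization of $J$. The statement concerns one update with
Gaussian features. Its proof does not use $b<a$, $\sigma>0$ or a constant batch
size.

Put $\Pi_t=\prod_{v<t}(I-\eta_vG)$ and $\Pi_{t,u}=\prod_{u<v<t}(I-\eta_vG)$, with
eigenvalues $\pi_j(t)$ and $\pi_j(t,u)$. Put $\Pi^w=\sum_tw_t\Pi_t$ and
$\Lambda_u=\sum_{t>u}w_t\Pi_{t,u}$. The terms of
$v_t=(I-\Pi_t)v_*+\sum_{u<t}\Pi_{t,u}\zeta_{u+1}$ are uncorrelated. Hence
\begin{equation}\label{eq:unroll}
\begin{aligned}
R_t&=\bar R_t+\sum_{u<t}h_u\tr(G\Pi_{t,u}\Xi_u\Pi_{t,u}),&
\bar R_t&=\sigma^2+A_0+\tr(G\Pi_t^2V),\\
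U_t&=\bar U_t+\sum_{u<t}h_u\tr(J\Pi_{t,u}\Xi_u\Pi_{t,u}),&
\bar U_t&=\tr(J(I-\Pi_t)V(I-\Pi_t)),
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:risk}
2\Risk=A_0+\tr(G(\Pi^w)^2V)+\sum_{u<T}h_u\tr(G\Lambda_u\Xi_u\Lambda_u).
\end{equation}
Also $C_t-C_t^0=\sum_{u<t}h_u\Pi_{t,u}(\Xi_u-\Xi_u^0)\Pi_{t,u}$, which is positive
semidefinite by induction. Since $GAG\preceq\tr(GA)G$ for $A\succeq0$, we have at
every update
\begin{equation}\label{eq:Xi}
\begin{gathered}
c(PG+YJ)\preceq\Xi\preceq2(PG+YJ),\\
c(XG+YJ)\preceq\Xi-\Xi^0\preceq2\bigl((R-R^0+X)G+YJ\bigr).
\end{gathered}
\end{equation}

\subsection{One sketch event for all target exponents}

Call an event \emph{typical} if it fails with probability $O(M^{-r})$ for every
$r$. \citet[Appendix~B.3]{wm2026} show that the following event is typical: the
spectrum of $G$ is simple and, for all $j$,
\begin{equation}\label{eq:basic}
c_gj^{-a}\le g_j\le C_gj^{-a},\qquad \phi_j^\top J\phi_j\asymp1,\qquad
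\|J\phi_j\|\lesssim1 .
\end{equation}
These facts do not involve the teacher. For $m\le n$, the singular values of an
$n\times m$ standard Gaussian matrix lie within $\sqrt m+s$ of $\sqrt n$ with
probability at least $1-2e^{-s^2/2}$ \citep[Corollary~5.35]{vershynin2010}. So the
following are also typical:
\begin{itemize}[itemsep=0pt,topsep=3pt]
\item $\|S\|\lesssim1$;
\item the first $\lfloor M/4\rfloor$ columns of $S$ have least singular value at least $1/4$;
\item $G_{(k)}:=G-\lambda_ks_ks_k^\top\succeq cM^{-a}I$ for every column $s_k$ of $S$.
\end{itemize}
We let $\Omega_M$ be the intersection of these events with those in the next two
lemmas. Write $\Phi_n=\sum_{j\le n}\phi_j\phi_j^\top$ and
$\cA(n)=A_0+\sum_{j>n}g_j\phi_j^\top V\phi_j$.

\begin{lemma}[Target energy]\label{lem:tail}
There is a constant $n_0$ such that, on a typical event, $\cA(0)\asymp1$ and, for all
$1\le n\le M$,
\[
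\cA(n)\asymp e_M(n),\qquad \tr(\Phi_nV)\lesssim H(n),\qquad
\tr(\Phi_nV)\gtrsim H(n)\ \text{ if }n\ge n_0 .
\]
\end{lemma}

\begin{proof}
The vectors $\psi_j=g_j^{-1/2}\Sigma^{1/2}S^\top\phi_j$ are orthonormal eigenvectors of
$\Sigma^{1/2}S^\top S\Sigma^{1/2}$. Complete them to a basis of $\mathbb R^d$, with
$g_j=0$ for $j>M$. Put $\epsilon_k(n)=\sum_{j>n}\psi_{jk}^2$. Direct substitution gives
\[
g_j\phi_j^\top V\phi_j=\sum_k\lambda_k\vartheta_k\psi_{jk}^2,\qquad
\cA(n)=\sum_k\lambda_k\vartheta_k\epsilon_k(n).
\]
In particular $\cA(0)\asymp1$. Since $\sum_jg_j\psi_{jk}^2=\lambda_k\|s_k\|^2\lesssim\lambda_k$,
Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\sum_{j\le n}\psi_{jk}^2/g_j\gtrsim(1-\epsilon_k(n))^2/\lambda_k .
\end{equation}

\emph{Upper bound on $\cA(n)$.}
Fix a small $\delta\le1/4$. We may assume $m=\lfloor\delta n\rfloor\ge1$, since otherwise
$\cA(n)\le\cA(0)$ suffices. Split the $d$ coordinates into the first $m$ and the rest,
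marked by subscripts $1$ and $2$. Let $\Psi$ have columns $(\psi_j)_{j>n}$. Put
$\mathsf G=\diag(g_j)_{j>n}$, $A=S_1^\top S_1$ and $\mathsf X=\Sigma_1^{1/2}\Psi_1$. The first
$m$ rows of the eigenvalue equation read
\[
\mathsf X=(\Sigma_1A)^{-1}\mathsf X\mathsf G-A^{-1}S_1^\top S_2\Sigma_2^{1/2}\Psi_2 .
\]
We have $\|\mathsf G\|\le\bar g:=C_gn^{-a}$, and $\bar g\|(\Sigma_1A)^{-1}\|\le1/2$ if $\delta$ is
small. Iteration gives
\[
\mathsf X=-\sum_{r\ge0}T_rS_2\Sigma_2^{1/2}\Psi_2(\mathsf G/\bar g)^r,\qquad
T_r=\bar g^r(\Sigma_1A)^{-r}A^{-1}S_1^\top,\qquad\|T_r\|\le4\cdot2^{-r}.
\]
Thus $\|\mathsf X\|^2\lesssim n^{-a}$. Row $k$ of $\mathsf X$ has squared norm
$\lambda_k\epsilon_k(n)$, so
\begin{equation}\label{eq:eps}
\epsilon_k(n)\lesssim(k/n)^a\qquad(k\le m).
\end{equation}
Moreover
$\|C_{\theta,1}^{1/2}\mathsf X\|_F\le\Theta:=\sum_r\|C_{\theta,1}^{1/2}T_rS_2\Sigma_2^{1/2}\|_F$.
The matrices $T_r$ depend only on $S_1$. Given $S_1$, the mean of $\Theta$ is at most
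$8(\tr C_{\theta,1}\tr\Sigma_2/M)^{1/2}$. As a function of $\sqrt MS_2$, it is Lipschitz
with constant $8(\tr C_{\theta,1}\|\Sigma_2\|/M)^{1/2}$. By Gaussian concentration, on a
typical event and for all $n$,
\[
\Theta^2\lesssim H(n)n^{-a}(n+\log^2M)/M\lesssim e_M(n).
\]
For $n\le\log^2M$, the last step uses the term $n^{1-b}$ of $e_M$. Therefore
$\cA(n)\le\Theta^2+\sum_{k>m}\lambda_k\vartheta_k\lesssim e_M(n)$.

\emph{Lower bound on $\cA(n)$.}
We have $0\le\epsilon_k(n)\le1$ and $\sum_k(1-\epsilon_k(n))=n$. With
$n'=\lceil\min\{2,c_d\}n\rceil\le d$, this gives
$\cA(n)\gtrsim n'^{-b}(n'-n)\gtrsim n^{1-b}$. This is enough if $n\le\log^2M$. For larger
$n$ it suffices to show
\begin{equation}\label{eq:epslow}
\epsilon_k(n)\gtrsim k^an^{1-a}/M\qquad(k\le n).
\end{equation}
If $n>M/4$, use
$\epsilon_k(n)\ge\epsilon_k(M)=(1+\lambda_ks_k^\top G_{(k)}^{-1}s_k)^{-1}\gtrsim(k/M)^a$.

Now let $\log^2M<n\le M/4$. We may assume $\epsilon_k(n)\le1/2$. Let $(g_i',\phi_i')$ be the
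eigenpairs of $G_{(k)}$, so that $g_i\ge g_i'\ge g_{i+1}$. The projection of the $k$th
coordinate vector onto $\psi_1,\dots,\psi_n$ is $\Sigma^{1/2}S^\top\bar v$, with
$\bar v=\sum_{j\le n}\psi_{jk}g_j^{-1/2}\phi_j$. Dropping coordinate $k$ of the projection
error gives $\epsilon_k(n)\ge\bar v^\top G_{(k)}\bar v$. From
$(g_j-g_i')\langle\phi_i',\phi_j\rangle=\lambda_k\langle\phi_i',s_k\rangle\langle s_k,\phi_j\rangle$
we obtain, for $i>n$,
\[
\langle\phi_i',\bar v\rangle=\lambda_k^{1/2}\langle\phi_i',s_k\rangle
\sum_{j\le n}\frac{\psi_{jk}^2}{g_j-g_i'} .
\]
Each denominator lies in $(0,g_j]$. By \eqref{eq:cs},
\[
\epsilon_k(n)\gtrsim\lambda_k^{-1}n^{-a}\sum_{n<i\le2n}\langle\phi_i',s_k\rangle^2 .
\]
Since $s_k$ is independent of $G_{(k)}$, the last sum is $1/M$ times a chi-square variable
with $n$ degrees of freedom. It exceeds $n/(2M)$ with probability at least $1-e^{-n/16}$.
A union bound over $k$ and $n$ proves \eqref{eq:epslow}.

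\emph{Bounds on $\tr(\Phi_nV)$.}
Summing over powers of two $m\le n$,
\[
\tr(\Phi_nV)\lesssim\sum_mm^a\cA(m-1)\lesssim\sum_m\bigl(m^{a+1-b}+mH(m)/M\bigr)\lesssim H(n).
\]
By \eqref{eq:cs}, $\tr(\Phi_nV)\gtrsim\sum_k\vartheta_k(1-\epsilon_k(n))^2$. By
\eqref{eq:eps}, $\epsilon_k(n)\le1/2$ for $k\le n/n_0$ if $n_0$ is a large constant. Hence
$\tr(\Phi_nV)\gtrsim H(n/n_0)\asymp H(n)$ for $n\ge n_0$.
\end{proof}

A \emph{product of duration $x$} is a matrix $\Pi=\prod_v(I-\eta_vG)$ with
$0\le\eta_vg_1\le c_0$ and $\sum_v\eta_v=x$. Its eigenvalues $\pi_j$ are nondecreasing in
$j$ and satisfy
\begin{equation}\label{eq:pi}
e^{-g_jx/(1-c_0)}\le\pi_j\le e^{-g_jx},\qquad1-\pi_j\le\min\{1,g_jx\}.
\end{equation}

\begin{lemma}[Mean dynamics]\label{lem:mean}
On a typical event, every product $\Pi$ of duration $x$ satisfies
\[
A_0+\tr(G\Pi V)\asymp e_M(\nn(x)),\qquad
\tr(J(I-\Pi)V(I-\Pi))\asymp\min\{1,x^2\}H(\nn(x)).
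\]
In particular, $\bar R\asymp\wh R$ and $\bar U\asymp\wh H$.
\end{lemma}

\begin{proof}
Put $n=\nn(x)$. Indices $j>n$ have $\pi_j\asymp1$. Together with $A_0$ they contribute
order $\cA(\lfloor n\rfloor)\asymp e_M(n)$ to the first expression. The block
$2^{-l-1}n<j\le2^{-l}n$ contributes at most
$Ce^{-c2^{la}}\cA(\lfloor2^{-l-1}n\rfloor)\lesssim e^{-c2^{la}}2^{l(a+b)}e_M(n)$.
Summing over $l\ge0$ proves the first claim.

For the second, put $\mathsf H=\min\{1,x^2\}H(n)$ and $\bar W=(I-\Pi)V(I-\Pi)$. Write
$I-\Pi=\sum_m\alpha_m\Phi_m$, where $\alpha_m\ge0$ and $\sum_{m\ge j}\alpha_m=1-\pi_j$. The
indices $m\le n$ have total weight $O(\min\{1,x\})$. The block $2^ln<m\le2^{l+1}n$ has weight
$O(\min\{1,x\}2^{-la})$, and on it $H(m)\lesssim2^{la}H(n)$. Therefore
\begin{equation}\label{eq:abel}
\sqrt{\tr\bar W}\le\sum_m\alpha_m\sqrt{\tr(\Phi_mV)}\lesssim\sqrt{\mathsf H}.
\end{equation}
Conversely, $1-\pi_j\gtrsim\min\{1,x\}$ for $j\le\max\{n,n_0\}$. Lemma~\ref{lem:tail} then
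gives $\tr\bar W\gtrsim\mathsf H$.

It remains to insert $J$. Fix $\delta>0$, unit vectors $\xi,\xi',\phi$ and a Haar orthogonal
matrix $O$. On a typical event, with a failure bound uniform in the vectors,
\[
\Bigl|M\sum_i(O\xi)_i(O\xi')_i(O\phi)_i^2-\langle\xi,\xi'\rangle
-2\langle\xi,\phi\rangle\langle\xi',\phi\rangle\Bigr|\le\delta .
\]
Indeed, $O$ maps an orthonormal triple to one distributed as
$\mathsf Z(\mathsf Z^\top\mathsf Z)^{-1/2}$, with $\mathsf Z$ an $M\times3$ standard Gaussian
matrix. The sum is thus a continuous function of the second and fourth empirical moments
of the rows of $\mathsf Z$. The subtracted terms are its value at the Gaussian moments.
Markov's inequality with high moments shows that any fixed deviation of the empirical
moments has probability $O(M^{-r})$ for all $r$.

The sketch $OS$, with $O$ independent of $S$, has the law of $S$. Passing to it conjugates
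$G$, $V$ and $\Phi_m$ by $O$. Apply the last display with $\phi=\phi_j$ and with $(\xi,\xi')$
each pair of singular vectors of each $\Phi_mV\Phi_{m'}$. There are at most $M^4$ choices.
Multiply by $\frac38g_j$ and sum over $j$. With $\bar J=\frac38((\tr G)I+2G)$, we find that
typically, for all $m,m'$,
\[
|\tr((J-\bar J)\Phi_mV\Phi_{m'})|\le C\delta\|\Phi_mV\Phi_{m'}\|_*
\le C\delta\sqrt{\tr(\Phi_mV)\tr(\Phi_{m'}V)},
\]
where $\|\cdot\|_*$ is the nuclear norm. This event does not depend on $\Pi$. By
\eqref{eq:abel}, $|\tr((J-\bar J)\bar W)|\le C\delta\mathsf H$. Since
$cI\preceq\bar J\preceq CI$, a small fixed $\delta$ completes the proof.
\end{proof}

\section{General learning-rate and precision schedules}\label{app:general}

This appendix proves Theorem~\ref{thm:main}. We work on $\Omega_M$ under \eqref{eq:step}, so
$\eta_t\le\bar\eta:=c_0/c_g$ and $h_t\lesssim\eta_t$. Inequalities between sequences or
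operators are entrywise. Every operator that we invert has the form $I-A$, with $A$
nonnegative and strictly lower triangular. Its inverse is the finite sum $\sum_nA^n$, so
$\xi\le\xi'+A\xi$ implies $\xi\le(I-A)^{-1}\xi'$. The same holds with $\ge$.

\subsection{Spectral sums and compositions}

The \emph{lower kernels} $k_i^-$ are the $k_i$ with a small fixed $\omega$. The \emph{upper
kernels} are $k_i^+(x)=\varphi_i(x)e^{-\mu x/M^a}$, where $\mu=c_g/4$ and
\[
\varphi_0=M,\qquad\varphi_1(x)=\frac{(1+x)^{1/a-1}}{1+x/M^a},\qquad
\varphi_2(x)=(1+x)^{1/a-2}.
\]
At $\omega=1/\mu$ we have $k_0^+=k_0$, $k_1^+\le k_1$ and $k_2^+=k_2$. The extra decay in
$\varphi_1$ lets us compose kernels beyond time $M^a$. The $\varphi_i$ are nonincreasing and
satisfy $\varphi_i(x/n)\le n^2\varphi_i(x)$ for $n\ge1$ and
$\varphi_i(x)\lesssim\varphi_i(x+2\bar\eta)$. Also
\begin{equation}\label{eq:phi}
\int_0^x\varphi_2\lesssim1,\qquad\int_0^x\varphi_1\lesssim\nn(x)\le M,\qquad
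\nn(x)\varphi_2(x)\lesssim\varphi_1(x).
\end{equation}

\begin{lemma}[Spectral sums]\label{lem:spectral}
For a product $\Pi$ of duration $x$ and $i=1,2$,
\begin{gather*}
k_i^-(x)\lesssim\tr(G^i\Pi)\lesssim k_i^+(x),\qquad\tr(JG\Pi)\asymp\tr(G\Pi),\\
k_0^-(2x)\lesssim\tr(J\Pi J\Pi)\lesssim k_0^+(2x).
\end{gather*}
\end{lemma}

\begin{proof}
By \eqref{eq:pi}, $\pi_j\le e^{-g_jx/2}e^{-2\mu x/M^a}$. Also
\[
\sum_jg_j^ie^{-g_jx/2}\lesssim\sum_j\min\{j^{-a},(1+x)^{-1}\}^i\lesssim(1+x)^{1/a-i}.
\]
Since $e^{-\mu x/M^a}\lesssim(1+x/M^a)^{-1}$, the first upper bound follows. For the lower
bound, keep the indices $\nn(x)/2\le j\le\nn(x)$, on which $g_jx\lesssim1+x/M^a$. The second
claim follows from \eqref{eq:basic}. The third follows from \eqref{eq:basic} and
$\sum_{j\ge M/2}(\phi_j^\top J\phi_j)^2\pi_j^2\le\tr(J\Pi J\Pi)\le\pi_M^2\tr J^2$.
\end{proof}

\begin{lemma}[Compositions]\label{lem:compose}
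With the upper kernels, and for every $\xi\ge0$,
\begin{gather*}
L_2L_2\lesssim L_2,\quad L_1L_2+L_2L_1\lesssim L_1,\quad L_1L_1\lesssim ML_1,\quad
L_0L_1+L_1L_0\lesssim ML_0,\quad L_1\mathbf 1\lesssim M,\\
\langle L_2\xi,K_2\rangle\lesssim\langle\xi,K_2\rangle,\qquad
\langle L_1\xi,K_2\rangle\lesssim\langle\xi,K_1\rangle,\qquad
\langle L_1\xi,K_1\rangle\lesssim M\langle\xi,K_1\rangle .
\end{gather*}
\end{lemma}

\begin{proof}
Fix $u<\min\{t,t'\}$ and put $x=\ell_{t,u}+\ell_{t',u}$. For $u<s<\min\{t,t'\}$ let
$y_s=\ell_{t,s}+\ell_{t',s}$ and $y_s'=2\ell_{s,u}$. Then $y_s+y_s'+2\eta_s=x$. The intervals
$[y_s,y_s+2\eta_s]$ lie in $[0,x]$ and have disjoint interiors. Hence
$\sum_s\eta_s\varphi_i(y_s)\lesssim\int_0^x\varphi_i$, and likewise for $y_s'$. This gives the
bounds on $L_1\mathbf1$, $L_0L_1$ and $L_1L_0$. One of $y_s,y_s'$ is at least
$x/2-\bar\eta$. Thus, for $i,j\in\{1,2\}$,
\[
\sum_sh_sk_i^+(y_s)k_j^+(y_s')\lesssim e^{-\mu x/M^a}
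\Bigl[\varphi_i(x)\int_0^x\varphi_j+\varphi_j(x)\int_0^x\varphi_i\Bigr].
\]
Now apply \eqref{eq:phi}. Taking $t=t'$ gives the remaining operator bounds. Averaging with
weights $w_tw_{t'}$ gives the output bounds.
\end{proof}

\subsection{The feedback that changes only constants}

Let $\sE_2$ and $\sE_1$ have entries $2h_u\tr(G^2\Pi_{t,u}^2)$ and $2h_u\tr(JG\Pi_{t,u}^2)$ for
$u<t$. Put $\sE=\sE_2+2\sE_1/M$.

\begin{lemma}[Resolvent bounds]\label{lem:kesten}
With the upper kernels and for large $M$,
\[
(I-\sE_2)^{-1}\le I+CL_2,\qquad(I-\sE)^{-1}\le I+C(L_2+L_1/M).
\]
\end{lemma}

\begin{proof}
Write $\sE(t,u)=h_u\mathsf k(t,u)e^{-2\mu\ell_{t,u}/M^a}$. Lemma~\ref{lem:spectral} gives
$\mathsf k(t,u)\lesssim\varphi(2\ell_{t,u})$, where $\varphi=\varphi_2+\varphi_1/M$. Since
$\pi_j(t,u)\le e^{-2\mu\ell_{t,u}/M^a}$, we also have
\[
\mathsf k(t,u)\le\sum_j\mathsf a_jg_j\pi_j(t,u),\qquad
\mathsf a_j=2g_j+\frac4M\phi_j^\top J\phi_j,\qquad\sum_j\mathsf a_j=\frac72\tr G .
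\]
The sums $\sum_{u<t}\eta_ug_j\pi_j(t,u)$ and $\sum_{t>u}\eta_tg_j\pi_j(t,u)$ telescope and are
at most one. By \eqref{eq:step},
\begin{equation}\label{eq:mass}
\sum_{u<t}h_u\mathsf k(t,u)\le\tfrac78,\qquad\sum_{t>u}h_t\mathsf k(t,u)\le\tfrac78 .
\end{equation}

Expand $\sE^n(t,u)$ over paths $u=t_0<\dots<t_n=t$. The gaps $\ell_{t_l,t_{l-1}}$ sum to at
least $\ell_{t,u}-n\bar\eta$. So some gap $l$ is at least $\ell_{t,u}/n-\bar\eta$, and for it
$\mathsf k(t_l,t_{l-1})\lesssim n^2\varphi(2\ell_{t,u})$. Fix $l$ and use this bound. Sum over
$t_l,\dots,t_{n-1}$ in turn by the first inequality in \eqref{eq:mass}, and over
$t_{l-1},\dots,t_1$ by the second. There are $n$ choices of $l$, so
\[
\sE^n(t,u)\lesssim n^3(7/8)^{n-1}e^{2\mu n\bar\eta/M^a}\,
h_u\varphi(2\ell_{t,u})e^{-2\mu\ell_{t,u}/M^a}.
\]
For large $M$ the sum over $n$ is bounded as claimed. The same proof applies to
$\sE_2\le\sE$, with $\varphi=\varphi_2$.
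\end{proof}

\begin{proposition}[Reduction to one feedback loop]\label{prop:reduce}
The following bounds hold, with the lower kernels in each lower bound and the upper kernels
in each upper bound:
\begin{gather}
D(\wh R+fU)\lesssim P\lesssim(I+L_1\beta)D(\wh R+fU),\label{eq:P}\\
U\asymp\wh U+L_0\beta D(\wh R+fU),\label{eq:U}\\
\Delta\asymp\langle fU,K_2\rangle+\langle\beta D(\wh R+fU),K_1\rangle,\qquad
\Risk_0\asymp\wh\Risk .\label{eq:Delta}
\end{gather}
\end{proposition}

\begin{proof}
Put $Y^*=\beta D(\wh R+X)$. By Lemma~\ref{lem:mean}, the first two terms of \eqref{eq:risk}
have the order of the double sum in \eqref{eq:Rhat}.

\emph{Lower bounds.}
Equations \eqref{eq:unroll} and \eqref{eq:Xi}, with Lemmas~\ref{lem:mean}
and~\ref{lem:spectral}, give $R\gtrsim\wh R+L_2P$ and $U\gtrsim\wh H+L_1P+L_0Y$. Thus
$P\gtrsim\wh R+X$, and one substitution gives $P\gtrsim D(\wh R+X)$. Hence $Y\gtrsim Y^*$ and
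$U\gtrsim\wh U+L_0Y^*$. Inserting \eqref{eq:Xi} into \eqref{eq:risk} gives the lower bounds in
\eqref{eq:Delta}.

\emph{Upper bounds on the states.}
The same equations give
\[
R\le\bar R+\sE_2P+\sE_1Y,\qquad U\le\bar U+\sE_1P+CL_0Y .
\]
So $P\le\bar R+X+\sE'P$, where $\sE'=\sE_2+\sE_1\beta\le\sE$. By Lemmas~\ref{lem:kesten}
and~\ref{lem:compose},
\[
(I-\sE')^{-1}=\bigl[I+(I-\sE')^{-1}\sE_1\beta\bigr](I-\sE_2)^{-1}\lesssim(I+L_1\beta)D .
\]
This proves \eqref{eq:P}. Since $\beta\le1/M$, it also gives $Y\lesssim Y^*+L_1Y^*/M$. Therefore
\begin{equation}\label{eq:Y}
L_0Y\lesssim L_0Y^*,\qquad\langle Y,K_1\rangle\lesssim\langle Y^*,K_1\rangle .
\end{equation}
Next, $f,\beta\le1/M$ imply $P=R+fU\le\bar R+(\bar U+CL_0Y)/M+\sE P$. The same two lemmas give
$L_1(I-\sE)^{-1}\lesssim L_1$. As $\wh H$ is nondecreasing,
\[
L_1P\lesssim L_1\wh R+L_1(\wh H+L_0Y)/M\lesssim L_1\wh R+\wh H+L_0Y .
\]
With \eqref{eq:Y}, this proves \eqref{eq:U}.

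\emph{Upper bounds on the risks.}
The difference $R'=R-R^0$ satisfies $R'\le\sE_2(R'+X)+\sE_1Y$ by \eqref{eq:Xi}. Hence
$R'\lesssim D(L_2X+L_1Y)\lesssim L_2X+L_1Y$. By \eqref{eq:risk}, Lemma~\ref{lem:compose} and
\eqref{eq:Y},
\[
\Delta\lesssim\langle R'+X,K_2\rangle+\langle Y,K_1\rangle
\lesssim\langle X,K_2\rangle+\langle Y^*,K_1\rangle .
\]
Without rounding, \eqref{eq:P} gives $R^0\lesssim D\wh R$. So
$\langle R^0,K_2\rangle\lesssim\langle\wh R,K_2\rangle$, which bounds $\Risk_0$.
\end{proof}

\subsection{Summing the remaining loop}

Let $\cT=L_0\beta Df$ and $\mathcal G_\kappa=\sum_{n\ge0}(\kappa\cT)^nL_0$.

\begin{lemma}[Amplification]\label{lem:loop}
For $\omega,\kappa>0$ and $u<t$, with $\kappa'=\kappa e^{4\bar\eta/\omega}$,
\[
(1+\kappa)^{c\Gamma(u,t)-C-C\ell_{t,u}/M^a}\le
\frac{\mathcal G_\kappa(t,u)}{h_uk_0(2\ell_{t,u})}\le e^{\kappa'\Gamma(u,t)}
\]
whenever $h_u>0$. If $h_u=0$, then $\mathcal G_\kappa(t,u)=0$.
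\end{lemma}

\begin{proof}
Give each integer interval $[s,v]\subset(u,t)$ the weight
\[
\mathsf w_{v,v}=\frac{h_vq_{\fw,v}q_{\bw,v}}M,\qquad
\mathsf w_{s,v}=\frac{h_sq_{\fw,s}h_vq_{\bw,v}}M(1+2\ell_{v,s})^{1/a-2}\quad(s<v).
\]
The total weight is $\Gamma(u,t)$. Each factor $\cT$ in $\mathcal G_\kappa$ inserts one
interval, strictly after the previous one. Define
\[
\mathcal Z_\kappa=\sum_{\mathcal S}\ \prod_{[s,v]\in\mathcal S}\kappa\mathsf w_{s,v},
\]
where $\mathcal S$ ranges over families of disjoint intervals, including the empty family.
For a family of $n$ intervals, the gaps in the decay factors sum to a number between
$\ell_{t,u}-2n\bar\eta$ and $\ell_{t,u}$. So the ratio in the lemma lies between
$\mathcal Z_\kappa$ and $\mathcal Z_{\kappa'}$. Dropping disjointness gives
$\mathcal Z_{\kappa'}\le\prod(1+\kappa'\mathsf w_{s,v})\le e^{\kappa'\Gamma(u,t)}$.

For the lower bound, call an interval \emph{long} if $s<v$ and $\ell_{v,s}>M^a$, and
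\emph{short} otherwise. Compare sums with integrals as in Lemma~\ref{lem:compose}. The long
intervals have total weight at most
\[
\frac CM\sum_{u<s<t}\eta_s\int_{M^a}^\infty\varphi_2\lesssim\frac{\ell_{t,u}}{M^a}.
\]
The short intervals that contain any given index have total weight at most
\[
\frac CM\Bigl(1+\int_0^{CM^a}\!\!\int_y^\infty\varphi_2(x)\,dx\,dy\Bigr)\lesssim1 .
\]
Set $t_0=u$. Let $t_l<t$ be the first index for which the intervals inside $(t_{l-1},t_l]$
have total weight at least one. Suppose this defines $t_1,\dots,t_m$ and then stops. Deleting
these indices leaves $m+1$ gaps, each containing weight less than one. Every other interval
is long, or is short and contains some $t_l$. Hence
\[
\Gamma(u,t)\le m+1+Cm+C\ell_{t,u}/M^a .
\]
Choosing at most one interval from each block $(t_{l-1},t_l]$ gives
$\mathcal Z_\kappa\ge(1+\kappa)^m$. The last two bounds prove the claim.
\end{proof}

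\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a constant $\kappa$, the solution of $\xi=\kappa(\wh U+L_0\beta D\wh R+\cT\xi)$ is
\[
\xi=\kappa\wh U+\kappa\,\mathcal G_\kappa\beta D(\wh R+\kappa f\wh U).
\]
By \eqref{eq:U}, $U$ lies above this solution for a small $\kappa$ and the lower kernels. It
lies below this solution for a large $\kappa$ and the upper kernels. The operator
$\mathcal G_\kappa$ involves only $k_0$ and $k_2$, so Lemma~\ref{lem:loop} applies in both
cases. By monotonicity in $\omega$,
\begin{equation}\label{eq:Ufinal}
(\wh U+\wh Z)\big|_{\omega=c}\lesssim U\lesssim(\wh U+\wh Z)\big|_{\omega=C}.
\end{equation}
Substituting this into \eqref{eq:Delta} proves \eqref{eq:main}. If $\tau_T/M^a$ and
$\Gamma(0,T)$ are bounded, every exponential factor has order one.
\end{proof}

\subsection{Recovering the small-feedback law}\label{app:recover}

Let $1<b<a$, fix $\sigma>0$ and let $\tau_T\le M^a$. The lower and upper kernels are then
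comparable, $\wh R\asymp1$, and $\wh U\asymp\wh H$, which is nondecreasing. Put
$Z^1=L_0\beta\mathbf1$. The three feedback conditions of \citet{wm2026}, with threshold
$\kappa$, imply
\[
L_0\beta f\wh U\lesssim\kappa\wh U,\qquad fZ^1\lesssim\kappa,\qquad
\beta L_2f\wh U\lesssim\kappa\beta(1+f\wh U).
\]
Hence $\cT(\wh U+Z^1)\lesssim\kappa(\wh U+Z^1)$. If $\kappa$ is small enough, iterating
\eqref{eq:U} gives $U\asymp\wh U+Z^1$. Then \eqref{eq:Delta} becomes
\[
\Delta\asymp\langle f\wh U+fZ^1,K_2\rangle+\langle\beta(1+f\wh U+L_2f\wh U),K_1\rangle .
\]
These are the five terms of their law.

\section{Proofs of the constant-precision and compute laws}\label{app:laws}

This appendix proves Corollary~\ref{cor:constant} and Theorems~\ref{thm:rate}
and~\ref{thm:compute}, in that order.

\subsection{Constant schedules}

\begin{proof}[Proof of Corollary~\ref{cor:constant}]
Fix $\omega$. For the last iterate,
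$\sum_uh_uK_i(u)\asymp\rho\int_0^\tau k_i$. This has order $\rho$ for $i=2$ and $\rho n$ for
$i=1$. For the tail average,
\[
K_i(u)\lesssim\tau^{-2}\int_0^{2\tau}(1+x)k_i(x)\,dx\asymp\tau^{-2}n^{1+a(2-i)},
\]
with a matching lower bound for $T/2\le u\le3T/4$. The corresponding sums have orders
$\rho n/\tau$ and $\rho n^{1+a}/\tau$. In all four cases, the updates $u\ge T/2$ supply a fixed
fraction of the sum. Since $\wh R\asymp1$, the claims about $\Risk_0$ follow. It remains to
bound $\wh X_t$ above for all $t$ and below for $t\ge T/2$.

Put $U_*=H(n)+\rho n$. Then $\wh U_t\lesssim U_*$, with a matching lower bound for $t\ge T/8$.
Also $D\mathbf1\asymp1$ and $\Gamma(u,t)\asymp\gamma\ell_{t,u}$. Thus
\[
f\wh Z_t\lesssim\gamma(1+fU_*)\int_0^\tau e^{(C\gamma-cM^{-a})x}\,dx .
\]
The integral is always $O(n^ae^{C\gamma\tau})$, and $\gamma n^a\lesssim e^{\gamma\tau}$. So
$\wh X\lesssim X_*e^{C\gamma\tau}$. If $\gamma M^a$ is small, the integral is $O(n^a)$ and
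$\wh X\lesssim X_*$. Dropping $\Gamma$ from \eqref{eq:Z} gives $f\wh Z_t\gtrsim\gamma n^a$ for
$t\ge T/2$, so $\wh X_t\gtrsim X_*$. This proves (i) and (ii).

For (iii) we may assume $\gamma\tau\ge1$. If $\gamma M^a$ is large, the exponent in
\eqref{eq:Z} is at least $c\gamma\ell_{t,u}$. For $t\ge T/2$, the terms $T/8\le u\le T/4$ give
\[
\wh X_t\gtrsim\gamma\tau(1+fU_*)e^{c\gamma\tau}\gtrsim(1+X_*)e^{c\gamma\tau}.\qedhere
\]
\end{proof}

\subsection{The exact growth rate}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\mathsf y>0$ satisfy $\mathsf y^\top\mathsf N=\varrho\mathsf y^\top$ and
$\sum_i\mathsf y_iJ_{ii}=M$. Proposition~\ref{prop:moments} gives
$\varrho\mathsf y_k\asymp Mf\beta J_{kk}$. Multiply by $J_{kk}$ and sum, using $\tr J^2\asymp M$.
This gives $\varrho\asymp Mf\beta$ and $\mathsf y_k\asymp J_{kk}$. Put
$\widetilde J=\diag(\mathsf y)$ and $\widetilde U_t=\tr(\widetilde JW_t)\asymp U_t$. Then
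$\tr(\widetilde J\mathcal I_u)=\varrho\widetilde U_u$ exactly.

Propagation changes this trace only slightly. The diagonal matrix $\mathcal I_u$ lies between
$0$ and $2f\beta U_uJ$, so $\|\mathcal I_u\phi_j\|\lesssim f\beta U_u$. Let $\Pi=\Pi_{t,u}$. Using
$1-\pi_i\pi_j\le(1-\pi_i)+(1-\pi_j)$ in the eigenbasis of $G$,
\[
|\tr(\widetilde J\Pi\mathcal I_u\Pi)-\varrho\widetilde U_u|
\le2\sum_j(1-\pi_j)\|\widetilde J\phi_j\|\|\mathcal I_u\phi_j\|
\lesssim\nn(\tau_T)f\beta U_u\lesssim\varepsilon\varrho\widetilde U_u .
\]
Let $(\sS\xi)_t=\sum_{u<t}h_u\xi_u$. Since $\tau_T\le M^a$, the lower and upper kernels are
comparable and $L_0\asymp M\sS$. Use \eqref{eq:unroll} with $\widetilde J$ in place of $J$, and
collect in $Q$ all terms other than those from $\mathcal I$. Then
\[
|\widetilde U-Q-\varrho\sS\widetilde U|\le C\varepsilon\varrho\sS\widetilde U,\qquad
Q\asymp\wh H+L_1P+L_0\beta R .
\]
In particular $Q\gtrsim Q^0:=\wh U+L_0\beta D\wh R$.

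We next bound $Q$ above. As $h_t\le\varepsilon\eta_t$, each of $\sS L_2$, $\sS L_1/M$ and
$L_1\sS/M$ is at most $C\varepsilon\sS$. By \eqref{eq:P} and Lemma~\ref{lem:compose},
\[
R\lesssim\wh R+(L_2+L_1/M)(\wh R+fU),\qquad L_1P\lesssim L_1\wh R+L_1U/M .
\]
The first bound gives $L_0\beta R\lesssim Q^0+\varepsilon\varrho\sS U$. By \eqref{eq:U},
$U\lesssim Q^0+\varrho\sS U$, and Lemma~\ref{lem:compose} gives $L_1Q^0\lesssim MQ^0$. So the
second bound gives $L_1P\lesssim Q^0+\varepsilon\varrho\sS U$. With
$\varrho_\pm=(1\pm C\varepsilon)\varrho$, we conclude that
\[
cQ^0+\varrho_-\sS\widetilde U\le\widetilde U\le CQ^0+\varrho_+\sS\widetilde U .
\]

Since $f$ is constant, $Df\wh U\asymp f\wh U$. Therefore
\[
(I-\varrho_\pm\sS)^{-1}Q^0\asymp\wh U+q_\bw(I-\varrho_\pm\sS)^{-1}\sS D(\wh R+f\wh U).
\]
The operator $(I-\varrho_\pm\sS)^{-1}\sS$ has entries $h_u\prod_{u<v<t}(1+\varrho_\pm h_v)$.
Because $\varrho h_v\lesssim1/M\le\varepsilon$, the logarithm of the product is
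$(1+O(\varepsilon))\varrho\sum_{u<v<t}h_v$. Substituting these bounds on $U$ into
\eqref{eq:Delta} proves the theorem.
\end{proof}

\subsection{Compute-optimal risk}

\begin{proof}[Proof of Theorem~\ref{thm:compute}]
For $1\le m\le M$ define
\[
\Upsilon_q(F)=e_M(m)+\frac{mM}F+\frac{qm^{a+1}}F .
\]

\emph{A lower bound for every run.}
Let $d_j$ and $\Lambda_{u,j}\in[0,1]$ be the eigenvalues of $\Pi^w$ and $\Lambda_u$. The $d_j$
are nondecreasing, and telescoping gives $\sum_u\eta_ug_j\Lambda_{u,j}=1-d_j$. Let $m$ be the
number of indices with $d_j\le1/2$. By \eqref{eq:risk}, $\Risk\ge\cA(m)/8$. We may therefore
assume that $m$ exceeds any fixed constant.

Say that a set $\cU$ of updates is \emph{effective} if
$\sum_{u\in\cU}\eta_ug_j\Lambda_{u,j}\ge1/4$ for at least $m/4$ indices $j\in(m/2,m]$. Put
$N_\cU=\sum_{u\in\cU}B_u$. For each such $j$, Cauchy--Schwarz gives
$\sum_{u\in\cU}h_ug_j^2\Lambda_{u,j}^2\ge1/(16N_\cU)$. Also $N_\cU\bar\eta g_j\ge1/4$. By
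\eqref{eq:risk} and \eqref{eq:Xi}, an effective set satisfies
\begin{equation}\label{eq:effective}
N_\cU\gtrsim m^a,\qquad
\Risk\gtrsim e_M(m)+\frac m{N_\cU}\Bigl(1+m^a\min_{u\in\cU}\beta_u\Bigr)\min_{u\in\cU}P_u .
\end{equation}
The set of all updates is effective and has $MN_\cU\lesssim F$. Also $P_u\ge\sigma^2$. Hence
\begin{equation}\label{eq:lower}
Mm^a\lesssim F,\qquad\Risk\gtrsim\Upsilon_q(F),\qquad q=\min_uq_{\bw,u}.
\end{equation}

\emph{An upper bound.}
Given $m\le M$ and $N\ge m^a$, take the tail average with $B=1$, $T=N$ and
$\eta=\delta m^a/N$. A small fixed $\delta$ ensures \eqref{eq:step}. Then $n\asymp m$ and
$\gamma\tau\asymp q_\fw q_\bw m^{2a}/(MN)$. For large $m$, Corollary~\ref{cor:constant} gives
\begin{equation}\label{eq:upper}
\Risk\lesssim e_M(m)+\frac mN\Bigl(1+\frac{q_\fw H(m)}M\Bigr)
\Bigl(1+\frac{q_\bw m^a}M\Bigr)e^{C\gamma\tau}.
\end{equation}
If $\gamma\tau\lesssim1$, the terms containing $H(m)$ are $O(m^{1-a}H(m)/M)$. In that case
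$\Risk\lesssim\Upsilon_{q_\bw}(MN)$.

\emph{The first two rows.}
Since $m\le M$ and $H\ge1$, the quantity $\Upsilon_q(F)$ is at least each of
\[
t_1=m^{1-b},\qquad t_2=m^2/F,\qquad t_3=m^{1-a/2}F^{-1/2},\qquad t_4=qm^{a+1}/F .
\]
Here $t_3$ is the geometric mean of $m^{1-a}/M$ and $mM/F$. The table below lists the terms
that give each lower bound. In each pair, one term is nonincreasing in $m$ and the other is
nondecreasing, so their maximum is at least their value where they cross. The table also
gives a choice of $(M,N)$ attaining that value, with $m$ determined by $MN\asymp F$.
\begin{center}\small
\begin{tabular}{@{}lllll@{}}\toprule
Backward & Range & Lower bound & $(M,N)$ & Risk\\\midrule
Exact & $b\le a$ & $t_1$ and $m^{a+1}\lesssim F$ & $(m,m^a)$ & $m^{1-b}$\\
 & $a\le b<a+1$ & $t_1,t_2$ & $(m,m^b)$ & $m^{1-b}$\\
 & $b>a+1$, $a\le2$ & $t_1,t_3$ & $(m^{b-a},m^b)$ & $m^{1-b}$\\
 & $b>a+1$, $a>2$ & $t_3,t_2$ & $(m,m^{a+1})$ & $m^{-a}$\\\midrule
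Bounded & $b\le a$ & $t_1,t_4$ & $(m^b,m^a)$ & $m^{1-b}$\\
 & $a\le b\le2a$ & $t_1,t_4$ & $(m^a,m^b)$ & $m^{1-b}$\\
 & $b\ge2a$, $a\le2$ & $t_1,t_3$ & $(m^{b-a},m^b)$ & $m^{1-b}$\\
 & $b\ge2a$, $a>2$ & $t_3,t_4$ & $(m^a,m^{2a})$ & $m^{1-2a}$\\
\bottomrule\end{tabular}
\end{center}
These risks are $F^{-\chi_0}$ and $F^{-\chi_1}$. When one pass is exact, $\gamma=0$. This
proves the first two rows of Table~\ref{tab:compute}.

\emph{The third row.}
If $b\ge a$, the last three choices above have $m^{2a}\lesssim MN$. So $\gamma\tau\lesssim1$, and
they still attain $F^{-\chi_1}$.

Let $b<a$. Choose $m^{2a}=\delta'F\log F$, $N\asymp m^a$ and $M\asymp F/N$. Then $H(m)\le M$ for
large $F$, and $\gamma\tau\le C\delta'\log F$ with $C$ independent of $\delta'$. The second term
of \eqref{eq:upper} is $O(m^{1-a}F^{C\delta'}\log F)$. This is $O(m^{1-b})$ for a small fixed
$\delta'$, which proves the upper bound.

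For the lower bound, it suffices to show that $m^{2a}\ge AF\log F$ forces $\Risk\gtrsim1$ when
$A$ is a large constant. Let $\cU=\{u:\tau_u\ge\delta m^a\}$. The other updates have total
learning rate at most $\delta m^a+\bar\eta$, so $\cU$ is effective for a small fixed $\delta$.
Put $\Gamma_u=M^{-1}\sum_{s<u}h_s$. Cauchy--Schwarz gives $\Gamma_u\gtrsim\tau_u^2/F$. Both
precisions are bounded, so $\Gamma(s,u)\gtrsim\Gamma_u-\Gamma_{s+1}$. By \eqref{eq:Ufinal} and
telescoping,
\[
P_u\gtrsim1+e^{-C\tau_u/M^a}\sum_{s<u}(\Gamma_{s+1}-\Gamma_s)e^{c(\Gamma_u-\Gamma_{s+1})}
\gtrsim\exp\{c\tau_u^2/F-C\tau_u/M^a\}.
\]
For $u\in\cU$ put $y=\tau_u/m^a\ge\delta$. The exponent is at least $cAy^2\log F-Cy$. It exceeds
$\log F$ when $A$ and $F$ are large. Since $N_\cU\lesssim F$, \eqref{eq:effective} gives
$\Risk\gtrsim1$.

\emph{The fourth row.}
If $\chi_1=\chi_0$, the lower bound \eqref{eq:lower} with $q=0$ and the third row give the
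claim. Suppose $\chi_1<\chi_0$. Taking $p_\fw=p_\bw=\lceil\log_2F\rceil$ allows
$MN\asymp F/\log F$. It also makes $q_\bw m^a$ and $\gamma\tau$ bounded. The first four choices in
the table then give risk $O((F/\log F)^{-\chi_0})$.

Conversely, fix $0<\delta<\chi_0-\chi_1$. Split the updates according to whether
$q_{\bw,u}\le F^{-\delta}$. For each $j\in(m/2,m]$, one of the two parts has
$\sum_u\eta_ug_j\Lambda_{u,j}\ge1/4$. So one part is effective.

Suppose it is the part with $q_{\bw,u}\le F^{-\delta}$. Each of its samples costs at least
$cM\log F$. Then \eqref{eq:effective} gives \eqref{eq:lower} with $q=0$ and budget $F/\log F$,
so $\Risk\gtrsim(F/\log F)^{-\chi_0}$. If the other part is effective, then
\[
\Risk\gtrsim F^{-\delta}\Upsilon_1(F)\gtrsim F^{-\chi_1-\delta}\gtrsim(F/\log F)^{-\chi_0}.\qedhere
\]
\end{proof}

\end{document}
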